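\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\V}{V_{\mathcal N}}
\newcommand{\A}{A_{\mathcal N}}
\newcommand{\X}{{\bm X}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A short route to the generalisation error of neural network
interpolants: Estimates and convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Loulakis and Makridakis bound the generalisation error of a neural network
interpolant by the best approximation error plus a sampling term, whose rate
they take from the theory of optimal matching. We give a short, self-contained
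proof of their estimate and of its asymptotic form. The matching theory is
replaced by one telescoping sum, H\"older's inequality and the variance of a
binomial variable. We obtain (i) their Wasserstein estimate as stated, by a
known application of Minkowski's inequality, (ii) the rate $N^{-1/d}$, with a
logarithm if $d=2$, for all $p<d$ under a moment condition, whereas the matching
bound gives it for $p<d/2$, and (iii) their two convergence theorems. The rate
in (ii) corrects the printed rate $N^{-p/d}$, which is false for $p>1$.
\end{abstract}

\section{Interpolation by neural networks}

\subsection{The model problem}
Let $\mu$ be a probability measure on a Borel set $D\subset\R^d$, let
$1\le p<\infty$, and write $\|\cdot\|_p$ for the norm of $L^p(D,\mu)$. A Borel
function $f\in L^p(D,\mu)$ is observed at $N$ random points, and a network $u$
is fitted to these values. The question is how large the \emph{generalisation
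error} $\|u-f\|_p$ can be. Our purpose is to simplify the answer given by
Loulakis and Makridakis \cite{LM}.

\subsection{Discrete spaces}
An architecture $\mathcal N$ determines the set $\V$ of functions
$C_K\circ\sigma\circ\cdots\circ\sigma\circ C_1$, where $\sigma$ is the
activation and the $C_k$ are affine maps of prescribed dimensions. The proofs
do not use this structure. They apply to any set $\V$ of Borel functions on $D$
whose best approximation error
\[
 \A=\inf_{\varphi\in\V}\|\varphi-f\|_p
\]
is finite.

\subsection{Training and the interpolant}
Let $X_1,X_2,\dots$ be independent $D$-valued random variables with law $\mu$
on a probability space $(\Omega,\mathcal F,\mathbb P)$, and put
$\X=(X_1,\dots,X_N)$.

\begin{Definition}[\textsc{interpolant}]
An \emph{interpolant} $u_\X$ of $f$ is a choice, for each $\omega\in\Omega$, of
a minimiser over $\V$ of the loss
\[
 \mathcal E_{N,\omega}(v)
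 =\frac1N\sum_{i=1}^N\big|v(X_i(\omega))-f(X_i(\omega))\big|^p .
\]
\end{Definition}

As in \cite{LM}, we assume that minimisers exist. If they are not chosen
measurably, expectations involving $u_\X$ are to be read as outer expectations.

\section{State of the art and results}

The main result of \cite{LM} is an estimate (Theorem 4.1 there) together with
its asymptotic form (Theorem 4.2 there). We keep this numbering. If $u_\X-f$
has Lipschitz constant at most $L_N$, the estimate gives
\begin{equation}\label{eq:LM}
 \EE\|u_\X-f\|_p\le \A+L_N\,\EE\, W_p(\mu,\mu_N),
\end{equation}
where $\mu_N$ is the empirical measure and $W_p$ the Wasserstein distance. The
asymptotic form replaces $\EE\,W_p$ by a power of $N$.

The proof of \eqref{eq:LM} in \cite{LM} pushes both measures forward to the
line and uses the triangle inequality for $W_p$. A shorter argument is known:
apply Minkowski's inequality on a transport plan, as Chu, Lin and Toh do in
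\cite[Theorem 3.1(b)]{CLT}. Nearly all the work therefore lies in the rate,
which \cite{LM} quotes from Fournier and Guillin \cite[Theorem 1]{FG}. That
theorem gives, in particular,
\begin{equation}\label{eq:FG}
 \EE\,W_p^p(\mu,\mu_N)\le CN^{-p/d}
 \quad\text{if } p<\frac d2 \text{ and }
 \int|x|^q\dd\mu<\infty \text{ for some } q>\frac{dp}{d-p}.
\end{equation}
Its proof starts from the multiscale coupling of Dereich, Scheutzow and
Schottstedt \cite{DSS}. It then assembles rescaled couplings on annuli into one
plan, and estimates a double series over scales and annuli.

\subsubsection*{The rate without transport}
We do not construct a plan. We approximate $|u_\X-f|$ \emph{from below} by its
infima on nested cubes. The increments of this approximation are nonnegative,
so a cube contributes to the error only if it has received too few samples.
The relative deficit of a cube lies in $[0,1]$, and hence its variance controls
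all its higher moments. This gives Lemma \ref{lem:key}, and the rate follows by
summing a geometric series.

The argument also proves more than the route through $W_p$ can. If $\mu$ has two
equal atoms, $\EE\,W_p$ has order $N^{-1/(2p)}$, cf.\ \cite[Section 1.2]{FG}.
Thus for least squares in dimension three, \eqref{eq:LM} cannot give a general
rate better than $N^{-1/4}$. Theorem \ref{thm:rate} gives $N^{-1/3}$.

Two qualifications are needed. First, the simplification over the existing
literature concerns the asymptotic form. For \eqref{eq:LM} itself we use the
known Minkowski argument and do not claim to shorten it; see Remark
\ref{rem:mink}. Second, Theorem 4.2 of \cite{LM} is printed with the rate
$N^{-p/d}$, which belongs to $W_p^p$ rather than $W_p$, and with only $p$
moments. In that form it is false. We prove it with the exponent and the moment
condition that \eqref{eq:FG} supplies, and Remark \ref{rem:sharp} shows that
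both corrections are necessary.

\subsubsection*{Convergence without regularity}
Theorems 5.1 and 5.2 of \cite{LM} concern targets that need not be Lipschitz.
The first is proved there by compactness of plans and barycentric projection,
following \cite[Theorem 5.4.4]{AGS}. In Section \ref{sec:conv}, which is
independent of Section \ref{sec:est}, we derive both from the law of large
numbers and $L^p$ duality.

\subsubsection*{Remarks on bibliography}
The notes \cite{Mak} return to the results of \cite{LM}, again through
Wasserstein distances; our comments on the exponent refer to the 2023 text.
Transport bounds that depend on the Lipschitz constant of the trained function
also appear in \cite{Hou}.

Nested partitions in this problem go back to Dudley \cite{Dud}. For $p=1$, the
dyadic decomposition of a test function is standard, see \cite{Klo}, and our
proof is a version of it. Lemma \ref{lem:key} resembles Peyre's comparison of
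$W_2$ with a negative Sobolev norm \cite{Pey}. Divol \cite{Div} uses a
comparison of that kind for a short proof of the matching rate, for densities
on the torus that are bounded above and below. That lower bounds on empirical
norms need no control of upper tails is familiar from Mendelson's work
\cite{Men}; see also the survey \cite{LMT} of one-sided discretisation. We know
of no earlier source for Lemma \ref{lem:key}, which treats every $p$ and needs
no density. The duality argument of Section \ref{sec:conv} is a standard one
for varying measures, compare \cite{Zhi}.

\section{Probabilistic setting and preliminaries}

\subsection{Empirical norms and plans}
Let $\mu_N=\frac1N\sum_{i\le N}\delta_{X_i}$, and write $\|\cdot\|_{p,N}$ for
the norm of $L^p(D,\mu_N)$. Then $\mathcal E_{N,\omega}(v)=\|v-f\|_{p,N}^p$.
For every fixed $\varphi\in\V$,
\begin{equation}\label{eq:min}
 \|u_\X-f\|_{p,N}\le\|\varphi-f\|_{p,N},
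 \qquad \EE\|\varphi-f\|_{p,N}^p=\|\varphi-f\|_p^p .
\end{equation}
Jensen's inequality and the infimum over $\varphi$ give
\begin{equation}\label{eq:loss}
 \EE\|u_\X-f\|_{p,N}\le\A .
\end{equation}
A \emph{plan} is a probability measure $\pi$ on $D\times D$ with marginals
$\mu$ and $\mu_N$. By definition, $W_p(\mu,\mu_N)$ is the infimum of
$(\int|x-y|^p\dd\pi)^{1/p}$ over all plans.

\subsection{Cubes and their deficits}
Throughout, $t$ runs over the scales $\{3^k:k\in\Z\}$. The \emph{cubes of side
$t$} are the sets $t\,(z+[-\frac12,\frac12)^d)$ with $z\in\Z^d$, and $Q_t(x)$
is the one containing $x$. We use base three so that
$Q_t(x)\subset Q_{3t}(x)$ and $\bigcup_tQ_t(x)=\R^d$. Regard $\mu$ and $\mu_N$
as measures on $\R^d$. The \emph{deficit} $\Delta_t$ is the function given on
each cube $Q$ of side $t$ by
\[
 \Delta_t=\Big(1-\frac{\mu_N(Q)}{\mu(Q)}\Big)_+\in[0,1],
\]
with $\Delta_t=0$ if $\mu(Q)=0$. For $s\ge2$ we have
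$\Delta_t^s\le\Delta_t^2$, while $\mu_N(Q)$ has mean $\mu(Q)$ and variance at
most $\mu(Q)/N$. Hence, for every cube $Q$ of side $t$,
\begin{equation}\label{eq:var}
 \EE\int_Q\Delta_t^s\dd\mu\le\frac1N,\qquad s\ge2 .
\end{equation}

\section{Estimates through approximation from below}\label{sec:est}

In this section $\mu$ has a finite $p$-th moment, as in \cite{LM}. Lipschitz
functions then belong to $L^p(D,\mu)$.

\begin{Theorem}[\textsc{estimate of the generalisation error}]\label{thm:est}
Let $L_\X$ be the Lipschitz constant of $u_\X-f$. For every $\omega\in\Omega$
and every $\varphi\in\V$,
\begin{equation}\label{eq:path}
 \|u_\X-f\|_p\le\mathcal E_{N,\omega}(\varphi)^{1/p}+L_\X\,W_p(\mu,\mu_N).
\end{equation}
If $L_\X\le L_N$ almost surely, then \eqref{eq:LM} holds.
\end{Theorem}

\begin{proof}
The function $g=u_\X-f$ satisfies $|g(x)|\le|g(y)|+L_\X|x-y|$. Take norms in
$L^p(\pi)$, and then the infimum over plans $\pi$, to get
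$\|g\|_p\le\|g\|_{p,N}+L_\X W_p(\mu,\mu_N)$. The two assertions follow from
\eqref{eq:min} and \eqref{eq:loss}.
\end{proof}

\begin{Remark}[\textsc{the estimate contains Minkowski's inequality}]
\label{rem:mink}
Take $D=\R$, $f=0$, $\V=\{x\mapsto x\}$, sample points $b_1,\dots,b_N$ and
$\mu=\frac1N\sum_i\big((1-\varepsilon)\delta_{a_i+b_i}
+\varepsilon\delta_{b_i}\big)$. Bound $W_p$ by moving $a_i+b_i$ to $b_i$, and
let $\varepsilon\to0$. Then \eqref{eq:path} yields
$\|a+b\|_{\ell^p}\le\|a\|_{\ell^p}+\|b\|_{\ell^p}$. So the one inequality used
to prove \eqref{eq:path} is, for finite sums, a special case of it.
\end{Remark}

The next lemma takes the place of both Theorem \ref{thm:est} and the matching
theory in the proof of the rate.

\begin{Lemma}[\textsc{only deficits matter}]\label{lem:key}
For every $\omega$ and every $L$-Lipschitz function $g:D\to\R$,
\[
 \|g\|_p\le\|g\|_{p,N}+3p\sqrt d\,L\,S_N,
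 \qquad\text{where } S_N=\sum_t t\,\|\Delta_t\|_p .
\]
\end{Lemma}

\begin{proof}
Replacing $g$ by $|g|$, assume $g\ge0$. Put $\kappa=3p\sqrt d\,L$ and
$g_t(x)=\inf_{Q_t(x)\cap D}g$. Then
$0\le g_{3t}\le g_t\le g\le g_{3t}+3\sqrt d\,Lt$, and $g_t$ decreases to the
constant $m=\inf_Dg$ as $t\to\infty$. By telescoping and the mean value
theorem,
\[
 g^p=m^p+\sum_th_t,\qquad 0\le h_t:=g_t^p-g_{3t}^p\le\kappa\,t\,g^{p-1}.
\]
On each cube $Q$ of side $t$, the function $h_t$ is a nonnegative constant and
$\mu(Q)\le\mu_N(Q)+\int_Q\Delta_t\dd\mu$. With H\"older's inequality this gives
\[
 \int h_t\dd\mu\le\int h_t\dd\mu_N+\int h_t\Delta_t\dd\mu
 \le\int h_t\dd\mu_N+\kappa\,t\,\|g\|_p^{p-1}\|\Delta_t\|_p .
\]
Sum over $t$ and add $m^p$ to both sides:
\[
 \|g\|_p^p\le\|g\|_{p,N}^p+\kappa\,\|g\|_p^{p-1}S_N .
\]
If $\|g\|_p\le\|g\|_{p,N}$ there is nothing to prove. Otherwise, divide by
$\|g\|_p^{p-1}$.
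\end{proof}

\begin{Theorem}[\textsc{asymptotic bound of the generalisation error}]
\label{thm:rate}
Suppose that $L_\X\le L_N$ almost surely, and let $s\ge\max\{p,2\}$. Assume
that either
\begin{enumerate}
\item[\rm(a)] $\mu$ has bounded support, or
\item[\rm(b)] $\int|x|^q\dd\mu<\infty$ for some $q$ with
$q(s-p)>p\max\{d,s\}$.
\end{enumerate}
Then, with a constant $C$ independent of $N$, $f$ and $\V$,
\begin{equation}\label{eq:rate}
 \EE\|u_\X-f\|_p\le\A+C\,L_N\,r_N,\qquad
 r_N=\begin{cases}
 N^{-1/\max\{d,s\}},& s\ne d,\\
 N^{-1/d}\log(1+N),& s=d.
 \end{cases}
\end{equation}
In particular, if $p<d$ and $\mu$ has a finite moment of order $q>dp/(d-p)$,
one can take $r_N=N^{-1/d}$ for $d\ge3$ and $r_N=N^{-1/2}\log(1+N)$ for $d=2$.
In all cases $\EE\|u_\X-f\|_p\to0$ whenever $\A\to0$ and $L_Nr_N\to0$.
\end{Theorem}

\begin{proof}
By Lemma \ref{lem:key} and \eqref{eq:loss}, it suffices to show that
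$\EE S_N\le Cr_N$. We may dilate $\R^d$, since this changes Lipschitz constants
by a fixed factor.

\smallskip
(a) Dilate so that $\mu([-\frac12,\frac12)^d)=1$. For $t\ge1$ we then have
$\Delta_t=0$ almost surely. For $t<1$, at most $t^{-d}$ cubes carry mass, so
Jensen's inequality and \eqref{eq:var} give
\begin{equation}\label{eq:small}
 \EE\|\Delta_t\|_p\le\Big(\EE\int\Delta_t^s\dd\mu\Big)^{1/s}\le(Nt^d)^{-1/s}.
\end{equation}
Use this for $t>N^{-1/d}$, and $\Delta_t\le1$ for the remaining scales. Both
series are geometric, and
\begin{equation}\label{eq:sum}
 \sum_{t<1}t\,\EE\|\Delta_t\|_p
 \le\sum_{t\le N^{-1/d}}t+N^{-1/s}\sum_{N^{-1/d}<t<1}t^{1-d/s}\le Cr_N .
\end{equation}

(b) We count the cubes with a weight. Dilate so that
$\mu([-\frac12,\frac12)^d)\ge\frac12$, and put
$\beta=q(s-p)/p>\max\{d,s\}$. At scale $t$, let $w=1+t|z|$ on the cube centred
at $tz$. Since $w(x)\le1+2|x|$, the integral $\int w^q\dd\mu$ is bounded
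uniformly in $t$. Write
$\Delta_t^p=(\Delta_t^sw^{-\beta})^{p/s}(w^q)^{1-p/s}$. For any union $U$ of
cubes of side $t$, the inequalities of H\"older and Jensen and \eqref{eq:var}
give
\begin{equation}\label{eq:weight}
 \EE\|\Delta_t\mathbf 1_U\|_p
 \le C\Big(\EE\int_U\Delta_t^s\,w^{-\beta}\dd\mu\Big)^{1/s}
 \le C\Big(\frac1N\sum_{z:\,tz\in U}(1+t|z|)^{-\beta}\Big)^{1/s}.
\end{equation}
For $t<1$ take $U=\R^d$. As $\beta>d$, the last sum is at most $Ct^{-d}$. Thus
$\EE\|\Delta_t\|_p\le C(Nt^d)^{-1/s}$, and these scales contribute at most
$Cr_N$, as in \eqref{eq:sum}.

For $t\ge1$ take $U=\R^d\setminus B$, where $B=Q_t(0)$. The sum in
\eqref{eq:weight} is now at most $Ct^{-\beta}$. On $B$ we have
$\Delta_t\le2(\mu_N(U)-\mu(U))_+$, because $\mu(B)\ge\frac12$. The positive and
negative parts of a centred variable have equal means, so
\[
 \EE\|\Delta_t\mathbf 1_B\|_p\le2\,\EE\big(\mu(U)-\mu_N(U)\big)_+
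 \le2\,\EE\int_U\Delta_t\dd\mu\le2\,\EE\|\Delta_t\mathbf 1_U\|_p .
\]
Hence $\EE\|\Delta_t\|_p\le C(Nt^\beta)^{-1/s}$. As $\beta>s$, the scales
$t\ge1$ contribute at most $CN^{-1/s}\le Cr_N$.

\smallskip
For the particular case, apply (b) with $s=2$ if $d=2$, and with $s$ slightly
smaller than $d$ if $d\ge3$. The last assertion is immediate from
\eqref{eq:rate}.
\end{proof}

\begin{Remark}[\textsc{the exponent and the moment condition}]\label{rem:sharp}
We adapt the usual lower bounds for $W_p$, see \cite[Section 1.2]{FG}. Let
$f=0$ and $v_\X(x)=\min_i|x-X_i|_\infty$. Absolute values, maxima and minima
are realised by ReLU networks. So for each $N$, a single ReLU architecture
contains all scalar multiples of all the functions $v_\X$. For this
architecture $\A=0$, and $v_\X$ is an interpolant with zero loss and
$L_\X\le1$.

(i) Let $\mu$ be uniform on $D=[0,1]^d$ and $r=\frac12(2N)^{-1/d}$. Then
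$\mu\{v_\X\le r\}\le N(2r)^d=\frac12$, so
$\|v_\X\|_p\ge\frac14(2N)^{-1/d}$ for every sample. The exponent $1/d$ is
therefore optimal, and the rate $N^{-p/d}$ fails for $p>1$. The interpolants
$N^{1/d}v_\X$ show that, for $p>1$, the condition $L_NN^{-p/d}\to0$ does not
ensure convergence.

(ii) Let $D=\R^d$ and $\mu\{|x|_\infty>r\}=r^{-\gamma}$ for $r\ge1$, where
$\gamma>p$. All moments of order less than $\gamma$ are finite. Put
$R=(2N)^{1/\gamma}$. With probability at least $\frac12$, all samples satisfy
$|X_i|_\infty\le R$, and then $v_\X\ge R$ on $\{|x|_\infty>2R\}$. Hence
$\EE\|v_\X\|_p\ge cN^{-(1/p-1/\gamma)}$. Thus a moment of order $q\ge p$ does
not ensure the rate $N^{-1/d}$ if $1/p-1/q<1/d$. In particular $p$ moments never
suffice, and the threshold $dp/(d-p)$ cannot be lowered.
\end{Remark}

\section{Convergence results}\label{sec:conv}

We now drop the Lipschitz and moment assumptions. Test functions are taken from
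$C_c^\infty(G)$, where $G\supset D$ is open (for instance $G=D$ if $D$ is
open). Following \cite{AGS,LM}, we say that $v_N$ converges \emph{weakly} to
$v\in L^1(D,\mu)$ if $\int\zeta v_N\dd\mu_N\to\int\zeta v\dd\mu$ for every test
function $\zeta$. It converges \emph{strongly} if also
$\limsup_N\|v_N\|_{p,N}\le\|v\|_p$. Weak limits are unique $\mu$-a.e., since
test functions determine finite signed measures on $G$.

Almost surely,
\begin{equation}\label{eq:lln}
 \int\zeta h\dd\mu_N\to\int\zeta h\dd\mu
 \qquad\text{for all }\zeta\in C_c(G)\text{ and }h\in\{1,f\}.
\end{equation}
To see this, apply the strong law of large numbers to $|h|$, and to $\zeta h$
for $\zeta$ in a countable uniformly dense subset of $C_c(G)$.

\subsection{The $N\to\infty$ limit}

\begin{Theorem}[\textsc{fixed architecture}]
Let $p>1$, fix $\V$, and let $u_N$ be an interpolant at $(X_1,\dots,X_N)$.
Almost surely, $(u_N)$ has weakly convergent subsequences, and every
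subsequential weak limit $u$ satisfies $\|u-f\|_p\le\A$.
\end{Theorem}

\begin{proof}
Choose $\varphi_j\in\V$ with $\|\varphi_j-f\|_p\to\A$. By \eqref{eq:min} and the
strong law for each $|\varphi_j-f|^p$, we have
$\limsup_N\|u_N-f\|_{p,N}\le\A$ almost surely. Fix $\omega$ for which this and
\eqref{eq:lln} hold. With $p'=p/(p-1)$, the functionals
$T_N\zeta=\int\zeta\,(u_N-f)\dd\mu_N$ satisfy
\[
 |T_N\zeta|\le\|u_N-f\|_{p,N}\,\|\zeta\|_{p',N}.
\]
They are therefore uniformly bounded on $C_c(G)$ with the supremum norm, which
is a separable space. By a diagonal argument, every subsequence has a further
subsequence along which $T_N$ converges pointwise to some functional $T$.
Applying \eqref{eq:lln} to $|\zeta|^{p'}$ gives $|T\zeta|\le\A\|\zeta\|_{p'}$.
Since $p'<\infty$, duality yields $g$ with $\|g\|_p\le\A$ and
$T\zeta=\int\zeta g\dd\mu$. By \eqref{eq:lln} with $h=f$, the further
subsequence of $(u_N)$ converges weakly to $f+g$. Both assertions follow, as
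weak limits are unique.
\end{proof}

\subsection{The $|\mathcal N|\to\infty$ limit}

\begin{Theorem}[\textsc{growing architecture}]
Let $p\ge1$. Suppose that the spaces $V_\ell$ contain functions $w_\ell$ with
$\sum_\ell\|w_\ell-f\|_p^p<\infty$, and let $u_\ell$ minimise
$\mathcal E_{N(\ell),\omega}$ over $V_\ell$. Then
$\mathcal E_{N(\ell),\omega}(u_\ell)\to0$ almost surely. If also
$N(\ell)\to\infty$, then almost surely $u_\ell\to f$ strongly with respect to
the measures $\mu_{N(\ell)}$.
\end{Theorem}

\begin{proof}
By \eqref{eq:min}, the series $\sum_\ell\|w_\ell-f\|_{p,N(\ell)}^p$ has finite
mean, so its terms tend to zero almost surely. By minimality, so does
$\varepsilon_\ell=\|u_\ell-f\|_{p,N(\ell)}$. This is the first assertion. Next,
\[
 \Big|\int\zeta\,(u_\ell-f)\dd\mu_{N(\ell)}\Big|
 \le\varepsilon_\ell\sup|\zeta|,
 \qquad
 \|u_\ell\|_{p,N(\ell)}\le\|f\|_{p,N(\ell)}+\varepsilon_\ell .
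\]
The second assertion now follows from \eqref{eq:lln} and the strong law for
$|f|^p$.
\end{proof}

\end{document}
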